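# Range Dependence in Differentially Private Statistical Estimation: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Hsu (2012) showed that a statistical functional can be estimated with $(\alpha,\delta)$-differential privacy at a cost that has two terms. The first is proportional to the gross error sensitivity of the functional in a neighborhood of the data distribution. The second is proportional to the length $R$ of its range, and decays exponentially in $\sqrt n/\log(1/\delta)$. They proved that bounded range is necessary only when $\delta=0$.

We determine how far the second term can be reduced. For polynomially small $\delta$, its optimal value is $R$ divided by a tower of twos of height $\tilde\Theta(\sqrt n)$. The upper bound holds for every functional, and the lower bound already holds for the median. We also classify all neighborhoods defined by uniform deviation over a class of sets, for sufficiently small constant $\alpha$. If the class has finite Littlestone dimension, the range term can be removed. If it has finite VC dimension and infinite Littlestone dimension, the optimal height is $\tilde\Theta(\sqrt n)$. If it has infinite VC dimension, the optimal height is $\Theta(\log n)$.

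## 1. Introduction

Differential privacy (Dwork et al., 2006) limits the effect that one record can have on the output of an algorithm. Robust estimators limit this effect too, at least on typical samples, and so they are natural starting points for private estimation. Chaudhuri & Hsu (2012) made the connection quantitative. For any functional $T$ whose range has length $R$, their Theorem 3 gives a private estimator whose error exceeds that of the plug-in estimator by

$$O\Big(\frac{\Gamma_n(F)}{\alpha n}\Big)+O\Big(\frac R\alpha\Big)\exp\Big(-\Omega\Big(\frac{\alpha\sqrt n}{\ln(1/\delta)}\Big)\Big). \tag{1}$$

Here $\Gamma_n(F)$ is the largest gross error sensitivity (GES) of $T$ in a Glivenko-Cantelli ball around the data distribution $F$, with radius of order $n^{-1/2}$. The estimator is not told $\Gamma_n(F)$.

Their lower bounds explain the first term. The second is less well understood. Their range lower bound requires $\delta=0$, and for $\delta>0$ the range is irrelevant if a bound on $\Gamma_n(F)$ is supplied in advance (Dwork & Lei, 2009). This paper asks whether the range term can be removed from (1), and if not, how small it can be made.

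We first show that it cannot be removed. For the median, it must be at least $R$ divided by a tower of height about $\alpha\sqrt n/\ln(1/\delta)$, even if the first term is inflated enormously. We then show that this height is attainable for every functional, up to logarithmic factors. The exponent in (1) thus becomes the height of a tower.

Chaudhuri and Hsu note that their argument works with other distances in place of the Glivenko-Cantelli distance. The optimal range term, however, depends strongly on this choice. For the distance $\sup_{h\in\mathcal H}|F(h)-G(h)|$ defined by a class of sets $\mathcal H$, we show that there are exactly three possibilities.

| Class $\mathcal H$ | Examples | Optimal range term |
|---|---|---|
| Finite Littlestone dimension | singletons, hyperplanes | $0$ |
| Finite VC, infinite Littlestone dimension | half-lines, halfspaces | $R/\mathrm{tow}(\tilde\Theta(\sqrt n))$ |
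| Infinite VC dimension | planar convex sets, all Borel sets | $R/\mathrm{tow}(\Theta(\log n))$ |

Our estimators, like the one behind (1), are not computationally efficient in general.

**Related Work**

The bound (1) uses smooth sensitivity (Nissim et al., 2007). Iterated logarithms are familiar from the private interior point problem, whose sample complexity on $N$ ordered values is $\tilde\Theta(\log^*N)$ (Bun et al., 2015; Alon et al., 2019; Cohen et al., 2023). Our lower bound for the median adapts the induction of Bun et al. (2015).

Arbitrary functions have been handled through private quasi-concave optimization (Beimel et al., 2013), at a cost exponential in $\log^*N$; see, for example, Linder et al. (2025). These tools give a tower of height $\Omega(\log n)$, which we record as Theorem 4. Cohen et al. (2023) showed that a generic quasi-concave optimizer must pay the exponential cost. We borrow the idea of doubling the radius at each level from their proof. That proof works with a stronger notion of adjacency than changing one record, whereas we need a known functional and an ordinary i.i.d. sample.

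Nissim et al. (2025) avoid the exponential cost for objectives that are well approximated on subsamples, by splitting the data into blocks. This does not apply here, since with $k$ blocks each block is at distance about $\sqrt{k/n}$ from $F$, outside the ball where $T$ is controlled. We keep their final aggregation step, but use subsamples only to build finite covers, as is done with public data (Bassily et al., 2020).

Bousquet et al. (2020) connected private synthetic data to Littlestone dimension. Our range-free estimator needs accuracy below the sampling error, and obtains it by releasing a list of approximations rather than a single one. It uses irreducible classes (Ghazi et al., 2021), a decomposition argument modeled on Lyu (2025), and the online learners of Hanneke et al. (2021).

## 2. Preliminaries

An algorithm $\mathcal A$ on $\mathcal X^n$ is *$(\alpha,\delta)$-differentially private* if
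$$\Pr[\mathcal A(D)\in S]\le e^\alpha\Pr[\mathcal A(D')\in S]+\delta$$
for all events $S$ and all $D,D'$ that differ in one entry. We write $F_D$ for the empirical distribution of $D$, and $F_n$ for that of an i.i.d. sample from $F$.

Let $\mathcal H$ be a nonempty class of measurable subsets of $\mathcal X$, identified with their indicator functions, and let
$$d_{\mathcal H}(F,G):=\sup_{h\in\mathcal H}|F(h)-G(h)|\le d_{\rm TV}(F,G).$$
Half-lines give the Glivenko-Cantelli distance.

Fix constants $\rho\ge2$ and $\eta\in(0,1/2]$, and put $r:=\rho/\sqrt n$ and $m:=rn$. Throughout, $n^{-1/2}\le\alpha\le1$, $0<\delta\le1/n$, and $n$ is sufficiently large. The threshold on $n$ and all unnamed constants may depend on $\rho,\eta,\mathcal H$, and on nothing else. We set $\mathrm{tow}(0):=1$, $\mathrm{tow}(k+1):=2^{\mathrm{tow}(k)}$, and $\log^*x:=\min\{k:\mathrm{tow}(k)\ge x\}$.

For a real-valued functional $T$, let
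$$\mathbf{GES}_{1/n}(T,G):=n\sup_{x}\big|T\big((1-\tfrac1n)G+\tfrac1n\delta_x\big)-T(G)\big|,$$
$$\Gamma_n(F):=\sup\{\mathbf{GES}_{1/n}(T,G):d_{\mathcal H}(G,F)\le r\}.$$

**Definition 1.** An estimator $\mathcal A$ is *$(C,b)$-accurate* for $T$ if, for every $F$, the probability that both $d_{\mathcal H}(F_n,F)\le r/2$ and
$$|\mathcal A(F_n)-T(F)|>|T(F_n)-T(F)|+C\,\Gamma_n(F)/n+b$$
is at most $\eta$.

For half-lines and $\rho=\sqrt{2\ln(2/\eta)}$, the first event has probability at least $1-\eta$. Definition 1 then gives a guarantee of exactly the form in Chaudhuri & Hsu (2012). Our lower bounds allow $\eta=1/2$, so they apply to any guarantee of that form. They use only finitely supported distributions, and our upper bounds hold for each fixed sample close to $F$, so measurability of $T$ plays no role.

Let $C_0:=16\ln(4/\eta)/\alpha$. Let $\tau_n$ be the infimum of all $b$ such that every functional with values in $[0,1]$ has an $(\alpha,\delta)$-differentially private, $(C_0,b)$-accurate estimator. By scaling, the optimal range term for a range of length $R$ is $R\tau_n$. The following summary is immediate from Theorems 2–6.

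**Theorem 1.** *There is an absolute constant $\alpha_0>0$ with the following property. Fix $\alpha\in(0,1]$, and let $\delta=n^{-a}$ for a fixed $a\ge1$. Then, with constants that may also depend on $\alpha$ and $a$:*

1. *If $\mathcal H$ has finite Littlestone dimension, then $\tau_n=0$ for all large $n$.*
2. *If $\mathcal H$ has finite VC dimension and infinite Littlestone dimension, then*
$$\Omega(\sqrt n/\log^5n)\le\log^*(1/\tau_n)\le O(\sqrt n/\log n).$$
3. *If $\mathcal H$ has infinite VC dimension and $\alpha\le\alpha_0$, then $\log^*(1/\tau_n)=\Theta(\log n)$.*

The Littlestone dimension $\mathrm{Ldim}(V)$ of a class $V$ is the largest depth of a complete binary decision tree, querying points of $\mathcal X$, in which every leaf is reached by a member of $V$. We set $\mathrm{Ldim}(\emptyset)=-1$. If $V$ is nonempty and has finite dimension, then for each $x$ at least one of the classes $\{h\in V:h(x)=0\}$ and $\{h\in V:h(x)=1\}$ has smaller dimension.

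Besides the standard composition theorems, we use four published results.

**Fact 1** (Shelah; see Alon et al., 2019). *A class has infinite Littlestone dimension if and only if, for every $k$, it contains $k$ thresholds: members $h_1,\dots,h_k$ and points $x_1,\dots,x_k$ with $h_j(x_i)=1$ exactly when $i\le j$.*

**Fact 2** (Beimel et al., 2013). *Let $Q(D,j)$, $j\in[N]$, have sensitivity one and be quasi-concave in $j$. For an absolute constant $c$ and any $A\ge c\,9^{\log^*N}\ln(2/(\beta\delta'))/\varepsilon$, there is an $(\varepsilon,\delta')$-differentially private algorithm that, whenever $\max_jQ(D,j)\ge A$, returns $j$ with $Q(D,j)\ge A/2$ with probability at least $1-\beta$.*

**Fact 3** (Cohen et al., 2023; as stated by Nissim et al., 2025, Theorem 8). *Given $O(\varepsilon^{-1}\log^*N\cdot\log^2(\log^*N/(\beta\delta')))$ elements of $[N]$, an $(\varepsilon,\delta')$-differentially private algorithm can return a value between their minimum and maximum with probability at least $1-\beta$.*

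**Fact 4** (Hanneke et al., 2021). *For every class of finite Littlestone dimension there are integers $M,q$ and a deterministic online learner that makes at most $M$ mistakes on any sequence labeled by a member of the class. Its predictor in each round is a majority vote of at most $q$ members of the class.*

We also use group privacy in the following form.

**Lemma 1.** *Let $\mathcal A$ be $(\alpha,\delta)$-differentially private. If two random data sets can be coupled to differ in at most $g$ entries except with probability $\gamma$, then the outputs of $\mathcal A$ on them satisfy the privacy inequality with parameters $(g\alpha,\ ge^{g\alpha}\delta+\gamma)$.*

*Proof.* Iterate the privacy inequality $g$ times and average over the coupling. $\square$

## 3. Lower Bounds

We prove two lower bounds on $b$. Both depend on $C$ only through an iterated logarithm, so a larger multiple of the GES is of little help.

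### 3.1. Lifting Hard Problems

Fix $\varepsilon,\delta'>0$ and an integer $B\ge2$, and let $\beta:=e^\varepsilon/B+\delta'$. Call an algorithm on the vertices of a graph *private* if it satisfies the $(\varepsilon,\delta')$ privacy inequality across every edge.

A *problem* consists of a finite graph on a set $V$, a distribution on $V$, and functions $\mu\le\lambda$ from $V$ to $[N]$. It is *$p$-hard* if every private algorithm, on a random vertex $v$, returns a value in $[\mu(v),\lambda(v)]$ with probability at most $p$. The *base problem* is the complete graph on $[B]$, with the uniform distribution and $\mu(v)=\lambda(v)=v$. Comparing every input with one fixed input shows that it is $\beta$-hard.

Let $\Sigma:=\{0,\dots,B-1\}$. The *lift* of a problem is the graph on $V\times\Sigma^N$ with two kinds of edges. One may move $v$ along an edge and keep the string $y$, or keep $v$ and change the digit $y_{\lambda(v)}$. A random vertex of the lift is a random $v$ together with an independent uniform $y$.

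**Lemma 2.** *Suppose a problem is $p$-hard. On a random vertex $(v,y)$ of its lift, a private algorithm returns a string that agrees with $y$ at all positions before $\mu(v)$ with probability at most $p+\beta$.*

*Proof.* Let $z$ be the output. Let $y^\circ$ be $y$ with digit $\lambda(v)$ set to zero. The output on $(v,y^\circ)$ is independent of $y_{\lambda(v)}$ given $v$, so privacy gives $\Pr[z_{\lambda(v)}=y_{\lambda(v)}]\le\beta$.

Now consider the algorithm on $V$ that draws $y$, computes $z$, and returns the first position where they differ, or $N+1$ if there is none. It is private, as it is a mixture of private algorithms. It succeeds whenever $z$ agrees with $y$ before $\mu(v)$ and disagrees at $\lambda(v)$. This event therefore has probability at most $p$. $\square$

Put $N_1:=B$ and $N_{k+1}:=B^{N_k}$, and identify $\Sigma^{N_k}$ with $[N_{k+1}]$ in lexicographic order. Given $C\ge1$ and $R>0$, define
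$$W:=8(C+2)B,\qquad x(y):=R\sum_{t}y_tW^{-t}\in[0,R).$$
If $y$ and $y'$ first differ at position $t$, then summing a geometric series gives
$$\tfrac12RW^{-t}\le|x(y)-x(y')|\le RBW^{-t}.\tag{2}$$

**Lemma 3.** *Consider a $k\beta$-hard problem with $N=N_k$, where $(k+1)\beta\le1/8$. Suppose that each vertex $(v,y)$ of its lift is assigned a distribution $F$, possibly at random, such that:*

*(a) $T$ maps the $d_{\mathcal H}$-ball of radius $r+1/n$ around $F$ into an interval of length $RBW^{-\mu(v)}$ that contains $x(y)$;*

*(b) $\Pr[d_{\mathcal H}(F_n,F)\le r/2]\ge2/3$;*

*(c) running $\mathcal A$ on a sample from $F$ is a private algorithm on the lift.*

*If $\mathcal A$ is $(C,b)$-accurate for $T$, then $b>R/\mathrm{tow}(k+1+\log^*W)$.*

*Proof.* Let $w:=RBW^{-\mu(v)}$. By (a), $\Gamma_n(F)\le nw$. By (a), (b) and accuracy, with probability at least $2/3-1/2=1/6$,
$$|\mathcal A(F_n)-x(y)|\le(C+2)w+b.$$
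Suppose $b\le RW^{-N_k}$. Then the right side is less than $RW^{1-\mu(v)}/4$. Round the output to the nearest point $x(z)$. By (2), $z$ agrees with $y$ before $\mu(v)$. Since $1/6>1/8$, this contradicts Lemma 2. Hence $b>RW^{-N_k}$.

Finally, let $c_1:=W$ and $c_{i+1}:=W^{c_i}$. Since $W\ge4$, we have $c_1^2\le2^W$ and $c_{i+1}^2\le2^{c_i^2}$. Therefore $W^{N_k}\le c_{k+1}\le\mathrm{tow}(k+1+\log^*W)$. $\square$

### 3.2. Lower Bound for Infinite Littlestone Dimension

**Theorem 2.** *Let $\mathcal H$ have infinite Littlestone dimension, and let $C\ge1$ and $R>0$. There is a functional with values in $[0,R]$ for which every $(\alpha,\delta)$-differentially private, $(C,b)$-accurate estimator has $b>0$ and*
$$\log^*(R/b)\le O\Big(\frac{\alpha\sqrt n}{\ln(1/\delta)}\Big)+\log^*(C/\delta)+3.$$
*For half-lines on $[0,R]$, the functional can be taken to be the median.*

**Example 1.** Let $T$ be the median on the whole real line. The proof below applies to it for every $R$. Letting $R$ grow shows that no private estimator is $(C,b)$-accurate for any finite $C$ and $b$. Thus the bounded range condition of Chaudhuri & Hsu (2012) cannot be dropped even when $\delta>0$.

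*Proof of Theorem 2.* We first construct a $k\beta$-hard problem on $[N_k]^k$, in which tuples are adjacent if they differ in one entry, $\mu$ is the minimum, and $\lambda$ is the maximum. For $k=1$, take the base problem. Given the problem for $k$, map its lift to $(k+1)$-tuples by
$$\psi(v,y):=(y,\ y^{(v_1)},\dots,y^{(v_k)}),$$
where $y^{(t)}$ is $y$ with all digits from position $t$ onward set to zero.

Each edge of the lift changes at most one entry of $\psi$. All entries agree with $y$ before $\mu(v)$, and so does every string between their minimum and maximum. By Lemma 2, the distribution of $\psi(v,y)$ gives a $(k+1)\beta$-hard problem.

Now choose
$$g:=\Big\lceil\frac{\ln(1/\delta)}{4\alpha}\Big\rceil,\quad k:=\Big\lceil\frac{4e^5m}{g}\Big\rceil,\quad\varepsilon:=g\alpha,\quad\delta':=4g\delta^{3/4},\quad B:=\lceil16(k+1)e^\varepsilon\rceil.$$
Then $e^\varepsilon\le e\delta^{-1/4}$, and
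$$(k+1)\delta'=O\big((m+g)\delta^{3/4}\big)=O(n^{-1/4}\log n).$$
For large $n$, it follows that $(k+1)\beta\le1/8$ and $W\le C/\delta$.

Let $U:=\{0,R\}\cup\{x(y):y\in\Sigma^{N_k}\}$. By Fact 1 there are points $p_u$ and sets $h_u\in\mathcal H$, for $u\in U$, with $p_u\in h_{u'}$ exactly when $u\le u'$. Let $T(G)$ be the least $u$ with $G(h_u)\ge1/2$, or $R$ if there is none. For half-lines we may instead let $u$ range over the whole domain, with $p_u=u$ and $h_u=(-\infty,u]$. This gives the median.

Let $u_0,\dots,u_k$ be the images under $x$ of the entries of $\psi(v,y)$. Assign to $(v,y)$ the mixture
$$F:=\big(\tfrac12-2r\big)(\delta_{p_0}+\delta_{p_R})+\frac{4r}{k+1}\sum_{i=0}^k\delta_{p_{u_i}}.$$
We check the conditions of Lemma 3.

(a) If $d_{\mathcal H}(G,F)\le r+1/n<2r$, then $G(h_u)<1/2$ for $u<\min_iu_i$, and $G(h_u)>1/2$ for $u=\max_iu_i$. So $T(G)\in[\min_iu_i,\max_iu_i]$. This interval contains $u_0=x(y)$, and (2) bounds its length.

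(b) Draw each sample point by first drawing its mixture component. Then $d_{\rm TV}(F_n,F)$ is at most the sum of the absolute frequency errors of the first component and of the $k+1$ small components. By Chebyshev's inequality, the first error exceeds $0.45r$ with probability less than $0.31$. The others have total expectation at most $2r\sqrt{(k+1)/m}$. This is $o(r)$, because $k=O(m/\log n)$.

(c) An edge of the lift moves at most one small component. The number of sample points drawn from it is binomial with mean at most $ge^{-5}$, and so exceeds $g$ with probability at most $e^{-4g}\le\delta$. Lemma 1 gives privacy with parameters $(\varepsilon,\delta')$.

The theorem follows from Lemma 3. $\square$

### 3.3. Lower Bound for Infinite VC Dimension

**Theorem 3.** *Let $\mathcal H$ have infinite VC dimension, let $\alpha\le\alpha_0:=1/20000$, and let $C\ge1$ and $R>0$. There is a functional with values in $[0,R]$ for which every $(\alpha,\delta)$-differentially private, $(C,b)$-accurate estimator has $b>0$ and*
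$$\log^*(R/b)\le\tfrac12\log_2n+\log^*(Cn)+O(1).$$

The functional depends on $n$ and $C$, and we have not optimized $\alpha_0$. In the previous proof, each lift added one entry to the tuple. Here each lift doubles the radius of a ball in a graph of small degree. The next lemma turns such a graph into data sets. It combines a random coloring with the mod 2 homology cover, which is familiar from metric embedding theory (Arzhantseva et al., 2012).

**Lemma 4.** *Consider a finite graph with degrees at most $\Delta$, where $\Delta\ge3$. Let $a,\ell,q$ be positive integers with $4\Delta\le3^\ell$ and $a\ell\ge3q$. Then each vertex $v$ can be assigned a nonempty set $\Omega_v$ of words of length $q$ over a finite alphabet, such that:*

*(i) for adjacent $v,v'$, some bijection $\Omega_v\to\Omega_{v'}$ changes at most $\ell$ letters of each word;*

*(ii) if words in $\Omega_v$ and $\Omega_{v'}$ differ in at most $q/4$ letters, then $v$ and $v'$ are at distance less than $a$.*

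*Proof.* Subdivide each edge into $\ell$ *links*, and color the links independently and uniformly from $[q]$. A given simple path with $a$ edges receives at most $q/4$ colors with probability at most $2^q4^{-a\ell}$. It shares an edge with at most $a^2\Delta^{a-1}$ such paths, including itself. Moreover,
$$e\,a^2\Delta^{a-1}\,2^q4^{-a\ell}\le(4\Delta)^a2^q4^{-a\ell}\le2^q(3/4)^{3q}<1.$$
By the Lovász local lemma, there is a coloring in which every such path receives more than $q/4$ colors. Fix one.

Choose a root $o$ in each connected component. For $v$ in that component, consider all sets $z$ of links whose boundary modulo 2 is $v+o$. Encode $z$ by the word whose $i$th letter consists of $o$ and the set of links of color $i$ in $z$. These words form $\Omega_v$.

Adding the $\ell$ links of the edge $vv'$ modulo 2 proves (i). For (ii), words from different components differ in every letter. Within a component, $z+z'$ has boundary $v+v'$, so it contains the links of a simple path from $v$ to $v'$. The words differ at every color on that path, so the path has fewer than $a$ edges. $\square$

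*Proof of Theorem 3.* Let $a_k:=2^{k-1}-1$. We construct graphs $\mathcal G_k$, with degrees at most $kB$ and vertex labels in $[N_k]$. Let $\mu(v)$ and $\lambda(v)$ be the least and greatest labels within distance $a_k$ of $v$. We show that, with the uniform distribution, this problem is $k\beta$-hard.

Take the base problem for $\mathcal G_1$. Let $\mathcal G_{k+1}$ be the lift of the $k$th problem, and label $(v,y)$ by $y$. We claim:

$(*)$ Every label within distance $a_{k+1}=2a_k+1$ of $(v,y)$ agrees with $y$ before $\mu(v)$.

Indeed, along a path of this length, a digit can change only while the first coordinate $v'$ is within distance $2a_k$ of $v$. The balls of radius $a_k$ around $v$ and $v'$ then meet, so the changed position satisfies $\lambda(v')\ge\mu(v)$. This proves $(*)$, and Lemma 2 completes the induction.

Now choose
$$k:=\lceil\log_2m\rceil,\qquad q:=\lfloor m/576\rfloor,\qquad\ell:=\lceil11\ln(68(k+1)^2)\rceil,\qquad g:=20000\,\ell,$$
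$$\varepsilon:=\ell,\qquad\delta':=ge^\ell\delta+e^{-\ell},\qquad B:=\lceil16(k+1)e^\ell\rceil.$$
Since $e^\ell$ is polylogarithmic in $n$, we have $(k+1)\beta\le1/8$ and $W\le Cn$ for large $n$. Also,
$$4(k+1)B\le68(k+1)^2e^\ell\le3^\ell,\qquad a_{k+1}\ge m-1\ge3q.$$
So Lemma 4 applies to $\mathcal G_{k+1}$ with $a=a_{k+1}$.

Choose a finite set shattered by $\mathcal H$ that contains a point $p_*$ and a distinct point $p_{i,c}$ for every position $i$ and letter $c$. For a word $\omega$, let
$$F_\omega:=(1-16r)\delta_{p_*}+\frac{16r}q\sum_{i=1}^q\delta_{p_{i,\omega_i}}.$$
By shattering, $d_{\mathcal H}(F_\omega,F_{\omega'})$ is $16r/q$ times the number of letters in which the words differ.

To define $T(G)$, choose a vertex $(v',y')$ and a word $\omega'\in\Omega_{(v',y')}$ that minimize $d_{\mathcal H}(G,F_{\omega'})$, breaking ties by a fixed rule. Set $T(G):=x(y')$. Assign to $(v,y)$ the distribution $F_\omega$, with $\omega$ uniform in $\Omega_{(v,y)}$. We again check Lemma 3.

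(a) If $d_{\mathcal H}(G,F_\omega)\le2r$, then the minimizer has $d_{\mathcal H}(F_{\omega'},F_\omega)\le4r$. The two words differ in at most $q/4$ letters. By (ii) and $(*)$, $y'$ agrees with $y$ before $\mu(v)$. Now apply (2).

(b) Summing over the $q$ small atoms gives $\mathbb E\,d_{\rm TV}(F_n,F_\omega)\le4r\sqrt{q/m}\le r/6$. Apply Markov's inequality.

(c) By (i), the words of adjacent vertices can be coupled so that at most $\ell$ atoms move. The number of sample points drawn from these atoms is binomial with mean at most $16m\ell/q\le g/2$. It exceeds $g$ with probability at most $e^{-g/6}\le e^{-\ell}$. Since $g\alpha\le\ell$, Lemma 1 gives privacy with parameters $(\varepsilon,\delta')$.

The theorem follows from Lemma 3. $\square$

## 4. Upper Bounds

All our estimators first choose a noise scale privately, and then add noise at that scale. For the accuracy analysis, fix $F$ and $D$ with $d_{\mathcal H}(F_D,F)\le r/2$. Let $\Lambda:=2\Gamma_n(F)/n$, which we may assume is finite, and let $K:=\lfloor m/8\rfloor$.

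### 4.1. Choosing a Noise Scale

The *local sensitivity* at a data set is the largest change in the plug-in estimate caused by changing one entry. Let $\kappa(D,s)$ be the minimum of $K$ and the Hamming distance from $D$ to the data sets with local sensitivity greater than $s$. It has sensitivity one in $D$ and is nondecreasing in $s$. Call $s$ *usable* if $\kappa(D,s)\ge K/4$.

**Lemma 5.** *Suppose $K\ge16\ln(8/(\delta\eta))/\alpha$. Suppose also that an $(\alpha/2,\delta/2)$-differentially private algorithm returns, for all such $F$ and $D$, a usable $s\le2\Lambda+s_0$ with probability at least $1-\eta/2$. Then $T$ has an $(\alpha,\delta)$-differentially private, $(C_0,C_0s_0)$-accurate estimator.*

*Proof.* We use propose-test-release (Dwork & Lei, 2009). Let $Z_1,Z_2$ be independent standard Laplace variables. If $\kappa(D,s)+4Z_1/\alpha>4\ln(2/\delta)/\alpha$, output $T(F_D)+4sZ_2/\alpha$. Otherwise output $0$.

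Fix $s$ and two adjacent data sets. If their plug-in estimates differ by at most $s$, this step has privacy loss at most $\alpha/2$. If not, both have $\kappa=0$, and the test passes with probability $\delta/4$. Privacy follows by composition.

If $s$ is usable, then with probability at least $1-\eta/2$ the test passes and $|Z_2|\le\ln(4/\eta)$. The added noise is then at most $C_0s/4\le C_0\Gamma_n(F)/n+C_0s_0$. $\square$

The condition on $K$ follows from the hypothesis of each of Theorems 4–6.

Call a function $\phi:\mathcal H\to\mathbb R$ a *sketch* of $D$ if $\sup_h|\phi(h)-F_D(h)|\le r/8$. For any $\phi:\mathcal H\to\mathbb R$, define
$$\sigma(\phi):=\sup\Big\{\tfrac2n\mathbf{GES}_{1/n}(T,G):\ \sup_h|G(h)-\phi(h)|\le r/4\Big\},$$
with $\sup\emptyset=0$. The map $\sigma$ does not depend on $D$ or $F$.

**Lemma 6.** *If $\phi$ is a sketch of $D$, then $\sigma(\phi)\le\Lambda$ and $\kappa(D,\sigma(\phi))=K$.*

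*Proof.* Every $G$ in the supremum is within $r/4+r/8+r/2\le r$ of $F$, which proves the first claim.

Let $D'$ differ from $D$ in at most $K-1$ entries, and let $D''$ be adjacent to $D'$. Let $G$ be the empirical distribution of the $n-1$ entries common to $D'$ and $D''$. Then $d_{\mathcal H}(G,F_D)\le K/n\le r/8$, so $G$ appears in the supremum. Both $F_{D'}$ and $F_{D''}$ have the form $(1-\frac1n)G+\frac1n\delta_x$. Hence $|T(F_{D'})-T(F_{D''})|\le\sigma(\phi)$. $\square$

**Lemma 7.** *Let $S$ be a fixed finite set of scales, and suppose $K\ge2c\,9^{\log^*|S|}\ln(2/(\beta\delta'))/\varepsilon$, with $c$ as in Fact 2. There is an $(\varepsilon,\delta')$-differentially private algorithm with outputs in $S$ such that, if $s^*\in S$ has $\kappa(D,s^*)=K$, it returns a usable $s\le s^*$ with probability at least $1-\beta$.*

*Proof.* Write $S=\{s_1<\dots<s_N\}$, $\kappa_j:=\kappa(D,s_j)$ and $\kappa_0:=0$. The score
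$$Q(D,j):=\min\{\kappa_j,\ K-\kappa_{j-1}\}$$
has sensitivity one and is quasi-concave. It is at least $K/2$ at the first $j$ with $\kappa_j\ge K/2$, and it vanishes when $s_j>s^*$. Apply Fact 2 with $A=K/2$. $\square$

When $T$ takes values in $[0,R]$, we use the grid $S_k:=\{R2^{-j}:0\le j<\mathrm{tow}(k)\}$. Let $\bar s$ be the least grid point that is at least $\min\{s,R\}$. Since $\kappa(D,R)=K$,
$$\kappa(D,\bar s)\ge\kappa(D,s)\qquad\text{and}\qquad\bar s\le2s+R/\mathrm{tow}(k).\tag{3}$$

**Theorem 4.** *Let $\mathcal H$ be any class. If $k\ge1$ and $9^k\ln(1/\delta)\le c\,\alpha\sqrt n$ for a small enough constant $c$, then every functional with values in $[0,R]$ has an $(\alpha,\delta)$-differentially private, $(C_0,C_0R/\mathrm{tow}(k))$-accurate estimator.*

*Proof.* Apply Lemma 7 to $S_k$, with $(\varepsilon,\delta',\beta)=(\alpha/2,\delta/2,\eta/2)$. By Lemma 6 and (3), we may take $s^*=\overline{\sigma(F_D)}$. Then apply Lemma 5. $\square$

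### 4.2. Estimator for Finite VC Dimension

**Theorem 5.** *Let $\mathcal H$ have finite VC dimension. If*
$$1\le k\le\frac{c\,\alpha\sqrt n}{\ln^2n\cdot\ln^3(1/\delta)}$$
*for a small enough constant $c$, then every functional with values in $[0,R]$ has an $(\alpha,\delta)$-differentially private, $(C_0,C_0R/\mathrm{tow}(k))$-accurate estimator.*

The grid is now far too large for Lemma 7. A small subsample reduces it to a list that Lemma 7 can handle. The list may expose the subsample, so the resulting scale is not private. It is, however, stable in total variation, and many independent copies can be aggregated privately.

*Proof.* Let $\gamma:=(\ln^2n)/m$. Consider the following subroutine.

1. Select each index in $[n]$ independently with probability $\gamma$. Let $P$ be the selected entries of $D$.
2. Let $\Phi$ be the set of all functions $\phi:\mathcal H\to\{0,\frac1n,\dots,1\}$ that depend on $h$ only through its values on $P$.
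3. Apply Lemma 7 to $S:=\{\overline{\sigma(\phi)}:\phi\in\Phi\}\subseteq S_k$, with $\varepsilon=\delta'=\gamma$ and $\beta=n^{-2}$.

Since $|\Phi|\le(n+1)^{2^n}$, we have $9^{\log^*|S|}=o(\ln n)$. So the hypothesis of Lemma 7 holds for large $n$.

*Accuracy of the subroutine.* Let $d$ be the VC dimension. By Sauer's lemma, $\mathcal H$ induces at most $(n+1)^d$ labelings of $D$. Except with probability $(n+1)^{2d}e^{-\gamma m/8}\le n^{-2}$, any two of them that agree on $P$ differ on at most $m/8$ entries.

On this event $\Phi$ contains a sketch of $D$: choose one representative set for each labeling of $P$, and use its empirical mass. By Lemmas 6 and 7 and (3), with probability at least $1-2n^{-2}$ the output is usable and at most $2\Lambda+R/\mathrm{tow}(k)$.

*Stability of the subroutine.* On adjacent data sets, select the same indices. Unless the differing index is selected, the set $S$ is the same in both runs, and step 3 is $(\gamma,\gamma)$-differentially private. The output distributions are therefore within total variation distance $\gamma+(e^\gamma-1)+\gamma\le4\gamma$.

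*Aggregation.* Run the subroutine $J:=\lfloor1/(4e^2\gamma)\rfloor$ times independently, and let $g:=\lceil\ln(4/\delta)\rceil$. For adjacent data sets, couple each pair of runs optimally. More than $g$ of the outputs differ with probability at most $(4e\gamma J/g)^g\le e^{-g}\le\delta/4$.

Apply Fact 3 to the $J$ outputs, over the domain $S_k$, with $(\varepsilon,\delta',\beta)=(\alpha/(2g),\delta/(8g),\eta/4)$. By Lemma 1, the result is $(\alpha/2,\delta/2)$-differentially private. Fact 3 requires $O(k\ln^3(1/\delta)/\alpha)$ inputs, and $J=\Theta(\sqrt n/\ln^2n)$ suffices by the bound on $k$.

Any value between two usable scales is usable. So, except with probability $2J/n^2+\eta/4\le\eta/2$, the result is usable and at most $2\Lambda+R/\mathrm{tow}(k)$. Lemma 5 completes the proof. $\square$

## 5. Estimation Without a Range Bound

**Theorem 6.** *Let $\mathcal H$ have finite Littlestone dimension. If $\ln^{3/2}(1/\delta)\le c\,\alpha n^{1/4}$ for a small enough constant $c$, then every real-valued functional has an $(\alpha,\delta)$-differentially private, $(C_0,0)$-accurate estimator.*

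Together with Theorem 2, this shows that the range term can be removed exactly when the Littlestone dimension is finite. The proof privately releases a finite list that contains a sketch of $D$, so that no grid is needed.

### 5.1. Selecting a Set Privately

By Fact 1, there is a $k_0$ such that $\mathcal H$ does not contain $k_0$ thresholds. Let $\overline{\mathcal H}$ consist of all $f:\mathcal X\to\{0,1\}$ that, on every set of at most $k_0$ points, agree with some member of $\mathcal H$. Then $\overline{\mathcal H}$ does not contain $k_0$ thresholds either.

**Lemma 8.** *Let $E(D,f)\in\{0,\dots,n\}$, for $f\in\overline{\mathcal H}$, have sensitivity one in $D$. Suppose that for each $D$ it depends only on the values of $f$ at $p$ points, where $p\ge k_0$. Let $\varepsilon\le1$, $\delta_0\le1/2$, and $A\ge c'\ln(p/\delta_0)/\varepsilon$ for a large enough constant $c'$.*

*Then there is an $(\varepsilon,\delta_0)$-differentially private algorithm that returns either $\bot$ or some $f\in\overline{\mathcal H}$ with $E(D,f)>A/2$. If $\max_{h\in\mathcal H}E(D,h)\ge A$, it returns $\bot$ with probability at most $\delta_0$.*

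*Proof.* Let $L:=\max\{1,\mathrm{Ldim}(\mathcal H)\}$. For $t\ge1$, call a nonempty $U\subseteq\mathcal H$ *$t$-irreducible* if there is a function $f_U$ such that requiring agreement with $f_U$ at any $t$ or fewer points does not lower $\mathrm{Ldim}(U)$. Singletons are $t$-irreducible for all $t$.

At each point, at most one value preserves the dimension. Hence $f_U$ is unique, and if $U\subseteq U'$ are irreducible and have equal dimension, then $f_U=f_{U'}$. For nonempty $V$, let $\mathrm{rk}_t(V)$ be the largest dimension of a $t$-irreducible subclass of $V$.

*Decomposition.* Every $V\subseteq\mathcal H$ can be split by a decision tree, of depth at most $Lt$ and with at most $(t+1)^L$ leaves, into classes that are empty or $t$-irreducible.

To see this, suppose $V$ is nonempty and not $t$-irreducible. Let $f(x)$ be a value whose restriction of $V$ has the larger dimension, so that the other value lowers the dimension. There are at most $t$ points at which agreement with $f$ also lowers the dimension. Query them in order, stopping at the first disagreement with $f$. This produces at most $t+1$ classes, all of smaller dimension than $V$. Recurse on each.

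*Counting.* If $\mathrm{rk}_t(V)=\ell$, then the $(Lt+1)$-irreducible subclasses $U\subseteq V$ of dimension $\ell$ give at most $(t+1)^L$ distinct functions $f_U$.

Indeed, follow $f_U$ down the tree to a leaf, with class $V'$. Then $U\cap V'$ has dimension $\ell$ and is $1$-irreducible, with function $f_U$. The class $V'$ is nonempty, hence $t$-irreducible, so its dimension is also $\ell$. Therefore $f_U=f_{V'}$.

*Scores.* Put $t_{L+1}:=p$ and $t_j:=Lt_{j+1}+1$ for $j=L,\dots,0$, and let $Z:=(t_0+1)^L$. For $j,\ell\in\{0,\dots,L\}$, define
$$Q_{j\ell}(D,f):=\max\Big\{\min_{h\in U}E(D,h):\ U\text{ is }t_j\text{-irreducible},\ \mathrm{Ldim}(U)=\ell,\ f_U=f\Big\},$$
with $\max\emptyset=0$. This score has sensitivity one. On any $p$ points, some member of $U$ agrees with $f_U$. Hence $f_U\in\overline{\mathcal H}$ and $Q_{j\ell}(D,f)\le E(D,f)$.

Let $\theta_{j\ell}(D)$ be the least $\theta\ge A/2$ such that at most $Z$ functions have $Q_{j\ell}(D,f)>\theta$. It also has sensitivity one. Define the *excess* of the triple $(j,\ell,f)$ as
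$$u:=\max\{0,\ Q_{j\ell}(D,f)-\theta_{j\ell}(D)\}.$$
The excess has sensitivity two. It is positive for at most $Z':=(L+1)^2Z$ triples, and each of these has $E(D,f)>A/2$.

Suppose some $h\in\mathcal H$ has $E(D,h)\ge A$. Let $\Delta:=A/(2L+2)$ and $V_j:=\{h\in\mathcal H:E(D,h)\ge A-j\Delta\}$. The $L+2$ numbers $\mathrm{rk}_{t_j}(V_j)$, for $0\le j\le L+1$, are nondecreasing and lie in $\{0,\dots,L\}$. So they take the same value $\ell$ at some $j$ and $j+1$.

Some $f$ then has $Q_{j\ell}(D,f)\ge A-j\Delta$. The counting step, applied to $V_{j+1}$ and $t_{j+1}$, gives $\theta_{j\ell}(D)\le A-(j+1)\Delta$. Thus some triple has excess at least $\Delta$.

*Mechanism.* Give each triple of positive excess the weight $e^{\varepsilon u/4}$, and give $\bot$ the weight $Y:=4Z'/\delta_0$. Sample in proportion to the weights, and return $f$ or $\bot$. If some excess is at least $\Delta$, then $\bot$ has probability at most $Ye^{-\varepsilon\Delta/4}\le\delta_0$.

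For privacy, fix adjacent data sets, and extend both samplers to the union of their supports by giving weight one to triples of excess zero. The extended distributions are within a factor $e^\varepsilon$ of each other. Each is within total variation distance $Z'/Y$ of the true one. Since $(1+e^\varepsilon)Z'/Y\le\delta_0$, the algorithm is $(\varepsilon,\delta_0)$-differentially private. $\square$

### 5.2. Releasing a List of Sketches

*Proof of Theorem 6.* View each $x\in\mathcal X$ as the function $f\mapsto f(x)$ on $\overline{\mathcal H}$. Exchanging points and sets preserves thresholds, up to reversing their order. So by Fact 1 this dual class has finite Littlestone dimension. Take the learner of Fact 4 for it, with constants $M$ and $q$.

We run one copy of the learner for each entry $x_i$ of $D$. Suppose $f_1,\dots,f_{t-1}$ have been released. Copy $i$ has seen these functions and their labels $f_1(x_i),\dots,f_{t-1}(x_i)$, and it holds a predictor $\pi_i:\overline{\mathcal H}\to\{0,1\}$. Define
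$$E(D,f):=|\{i:\pi_i(f)\ne f(x_i)\}|.$$
Given the earlier releases, $\pi_i$ depends only on $x_i$, so $E$ has sensitivity one. Each $\pi_i$ reads $f$ at no more than $q$ points, so $E$ depends on $f$ at no more than $(q+1)n$ points.

Apply Lemma 8 with $A:=m/8$. Stop if it returns $\bot$. Otherwise release its output as $f_t$ and continue.

Each released function causes more than $A/2$ mistakes, and the copies make at most $Mn$ mistakes in total. The process therefore stops within $t_*:=\lceil2Mn/A\rceil+1=O(\sqrt n)$ rounds. By advanced composition (Dwork et al., 2010), it is $(\alpha/4,\delta/4)$-differentially private if each round uses
$$\delta_0:=\frac{\delta}{8t_*},\qquad\varepsilon:=\Theta\Big(\frac{\alpha}{\sqrt{t_*\ln(1/\delta)}}\Big).$$
Lemma 8 then requires $A$ to exceed a constant multiple of $n^{1/4}\ln^{3/2}(1/\delta)/\alpha$. This holds by the hypothesis of the theorem.

Except with probability $t_*\delta_0\le\eta/4$, every $h\in\mathcal H$ has $E(D,h)<m/8$ when the process stops. In that case
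$$\phi(h):=\frac1n\sum_{i=1}^n\pi_i(h)$$
is a sketch of $D$.

Given the released functions, each $\pi_i$ is determined by at most $t_*$ labels. Let $\Phi$ consist of the functions $\phi$ that arise from all possible choices of these labels. This list depends only on the released functions, contains the sketch above, and has size at most $2^{nt_*}$.

Let $S$ consist of $0$ and the finite values of $\sigma$ on $\Phi$. Then $9^{\log^*|S|}=o(\ln n)$, so Lemma 7 applies with $(\varepsilon,\delta',\beta)=(\alpha/4,\delta/4,\eta/4)$. By Lemma 6, the whole procedure returns a usable scale $s\le\Lambda$ with probability at least $1-\eta/2$. Apply Lemma 5 with $s_0=0$. $\square$

## 6. Conclusions

Under the Glivenko-Cantelli condition, a private estimator that adapts to an unknown gross error sensitivity needs a bounded range even when $\delta>0$. The necessary dependence on the range is the reciprocal of a tower of height about $\sqrt n$, and the median is nearly the hardest functional. For neighborhoods defined by other classes of sets, the Littlestone and VC dimensions decide the answer.

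Two questions remain. Our bounds on the height in the middle case differ by a factor of order $\log^4n$, and we do not know whether the restriction to small $\alpha$ in Theorem 3 is needed.
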